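# Sharp limits on the gain from stochastic ordering in isotonic quantile regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Stochastic ordering of a response in a continuous predictor makes every quantile curve monotone, and it has been suggested that the curves are then better estimated jointly than one at a time. This article determines how large the gain can be, as measured by the shortest expected length of a confidence set with guaranteed coverage. We take the predictor to be uniformly distributed. Near the point of interest, the curve has positive finite slope and the conditional density is bounded away from zero and infinity. If only that curve is known to be monotone, the length is of order $n^{-1/3}$. Under stochastic ordering it is at least of order $(\log n/n)^{1/2}$, and at least of order $n^{-1/(2+\gamma)}$ if the true density is Hölder continuous in the predictor with exponent $\gamma\in(0,1]$. Examples show that each bound is attained. A confidence band valid for all ordered families matches these rates in the examples, up to logarithms. For one irregular mixture of linear trajectories, it has nearly parametric width for all quantile curves at once, away from the boundaries. For smooth, strictly ordered families, exact limiting lengths are obtained. In regular location models, the first-order gain vanishes at every quantile if and only if the error distribution is bi-log-concave.

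*Some key words:* Bi-log-concavity; Confidence band; Control variate; Honest confidence interval; Isotonic regression; Lower bound; Quantile regression; Stochastic ordering.

## 1. INTRODUCTION

In dose-response studies it is often reasonable to assume that the whole distribution of an outcome $y$ moves in one direction as the exposure $x$ increases. Wang & Dunson (2011) built this assumption into a nonparametric Bayesian model by mixing over monotone trajectories. In their epidemiologic application they obtained narrow credible intervals, and they suggested that fitting all quantile curves together should be more efficient than fitting each separately. This article asks how far that suggestion can be taken. Their prior also smooths, so we isolate the effect of the ordering by requiring coverage for every stochastically ordered family.

Let $F_x$ denote the distribution function of $y$ given $x$. Frequentist theory for this problem has concentrated on procedures that treat one threshold or quantile level at a time. Casady & Cryer (1976) estimated a single monotone quantile curve. El Barmi & Mukerjee (2005), Mösching & Dümbgen (2020) and Henzi et al. (2021) applied monotone least squares to the indicators $1(y_i\le y)$ for each fixed $y$; see Madrid Padilla et al. (2025) for risk bounds. Mösching & Dümbgen (2020) showed that the two approaches essentially agree. When $F_x(y)$ is Lipschitz in $x$, they obtained the rates $n^{-1/3}$ at a point and $(\log n/n)^{1/3}$ uniformly.

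The closest work on interval estimation is that of Dümbgen & Johns (2004) and Dümbgen & Lüthi (2022), whose bands assume only that the curve of interest is monotone. The width is of order $(\log n/n)^{1/3}$ for a Lipschitz curve and is nearly parametric where the curve is constant. For a single monotone regression function, Cai et al. (2013) showed that an interval with guaranteed coverage cannot improve on $n^{-1/3}$ where the function increases linearly.

We show that stochastic ordering can remove this barrier for a strictly increasing quantile curve, and we find the sharp limit of the improvement. To our knowledge, neither has been established before. A polynomial gain requires an irregular true distribution. For smooth, strictly ordered families the gain is a constant factor, and we characterize when that factor is one.

## 2. HONEST INTERVALS UNDER STOCHASTIC ORDERING

### 2.1. *Joint and separate inference*

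Let $(x_i,y_i)$ $(i=1,\ldots,n)$ be independent, with $x_i\sim\mathrm{Un}(0,1)$ and $y_i\mid x_i\sim F_{x_i}$. For a family $G=(G_x,0\le x\le1)$ of conditional distribution functions, let $P_G$ be the law of one observation and let $Q_G(x,u)=\inf\{y:G_x(y)\ge u\}$. Write $P_n$ for the empirical measure and $PT=\int T\,dP$.

Let $\mathcal C_\tau$ consist of the families for which $Q_G(\cdot,\tau)$ is nondecreasing. The stochastically ordered families, for which $G_x(y)$ is nonincreasing in $x$ for all $y$, form the class $\mathcal C=\bigcap_\tau\mathcal C_\tau$.

Fix $x_0,\tau\in(0,1)$ and $\alpha\in(0,1/2)$, and put $q_G=Q_G(x_0,\tau)$ and $q=q_F$. A confidence set $I$ is *honest* over a class $\mathcal M$ if $\mathrm{pr}_G(q_G\in I)\ge1-\alpha$ for every $G\in\mathcal M$. Following Cai et al. (2013), our benchmark is
$$
L_n(F,\mathcal M)=\inf\{E_F\min(|I|,1): I\text{ is honest over }\mathcal M\},
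$$
where $|I|$ is Lebesgue measure. The truncation prevents rare unbounded sets from dominating the expectation.

Separate inference corresponds to $L_n(F,\mathcal C_\tau)$ and joint inference to $L_n(F,\mathcal C)$, which is no larger. A procedure may be tailored to $F$, but it must be valid throughout the class. Lower bounds therefore apply to all honest procedures, including any credible interval that is honest.

### 2.2. *A lower bound*

Let $\gamma\in[0,1]$.

*Assumption* 1. The family $F$ belongs to $\mathcal C$. There are positive constants $a,b,B$ and $\rho<\min(x_0,1-x_0)$ such that, for $|x-x_0|\le\rho$, the function $F_x$ is absolutely continuous on $[q-\rho,q+\rho]$, with density $f_x$, and on this interval

(i) $b\le f_x(y)\le B$;

(ii) $a|x-x_0|\le|F_x(q)-\tau|\le B|x-x_0|$;

(iii) $|f_x(y)-f_{x_0}(y)|\le B|x-x_0|^\gamma$.

Given (i), condition (ii) says that the slope of the quantile curve at $x_0$ is bounded away from zero and infinity. For $\gamma=0$, condition (iii) follows from (i). Define
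$$
r_n(\gamma)=n^{-1/(2+\gamma)}\quad(0<\gamma\le1),\qquad r_n(0)=(\log n/n)^{1/2}.
$$
Throughout, $c$ and $C$ denote positive constants that may depend on $F,x_0,\tau$ and $\alpha$, but not on $n$. The symbol $\asymp$ means that a ratio lies between two such constants for all large $n$.

THEOREM 1. *Under Assumption* 1, *$L_n(F,\mathcal C_\tau)\asymp n^{-1/3}$, and $L_n(F,\mathcal C)\ge c\,r_n(\gamma)$ for all large $n$.*

Under Assumption 1, joint inference can thus shorten intervals by a factor of order at most $n^{1/6}(\log n)^{-1/2}$. If $\gamma=1$, both lengths are of order $n^{-1/3}$.

### 2.3. *Attaining the bound*

The gain comes from nearby response levels at which the predictor has locally no effect. Let $\gamma\in[0,1)$.

*Assumption* 2. There are constants $A,h_*>0$ such that, for each $h\in(0,h_*]$, some level $y(h)$ satisfies $|y(h)-q|\le Ah^{1-\gamma}$ and makes $F_x\{y(h)\}$ constant over $|x-x_0|\le h$.

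*Example* 1. Let $p=1/(1-\gamma)$ and $\omega(t)=\min\{(|t|-1)_+,1\}$. Put $H(z,y)=\int_0^z\omega(s/|y|^p)\,ds$, with $H(z,0)=z$, and
$$
F_x(y)=\tau+y-\frac{(\tau+y)(1-\tau-y)}{4p}H(x-x_0,y)\qquad(-\tau\le y\le1-\tau).
$$
Here $q=0$ and $F_x(q)$ is exactly linear in $x$. At any other level $y$, the predictor has no effect until $|x-x_0|$ exceeds the threshold $|y|^p$.

THEOREM 2. *Let $\gamma\in[0,1)$. Under Assumptions* 1 *and* 2, *$L_n(F,\mathcal C)\asymp r_n(\gamma)$, and this order is attained by an interval. Example* 1 *satisfies both assumptions.*

The construction uses a chain of control variates, similar in form to the telescoping sums of multilevel Monte Carlo (Giles, 2008). Given $x$, take intervals $I_j=[x-h_j,x]\subset[0,1]$ with $h_j=2^jh_0$ $(j=0,\ldots,J)$, and levels $\ell_0,\ldots,\ell_J$. With $\ell_{J+1}=-\infty$, define
$$
T(s,y)=\sum_{j=0}^J h_j^{-1}1(s\in I_j)\{1(y\le \ell_j)-1(y\le \ell_{j+1})\}. \tag{1}
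$$
The $j$th term is $\pm h_j^{-1}$ times the indicator of a rectangle $R_j$. If $\bar G_j(y)$ denotes the average of $G_s(y)$ over $s\in I_j$, then
$$
P_GT=\bar G_0(\ell_0)+\sum_{j=1}^J\{\bar G_j(\ell_j)-\bar G_{j-1}(\ell_j)\}.
$$
For $G\in\mathcal C$, each difference is nonnegative and $\bar G_0(\ell_0)\ge G_x(\ell_0)$. Suppose that $F_s(\ell_j)$ is constant over $s\in I_j$ for every $j\ge1$. The differences then vanish under $F$, so
$$
G_x(\ell_0)-\bar F_0(\ell_0)\le(P_G-P_F)T\qquad(G\in\mathcal C). \tag{2}
$$
At $F$, the statistic $P_nT$ has the bias of the shortest window. Its variance is small because short windows are used only to estimate small probabilities. The flat levels affect only the length of the resulting interval; its validity rests on the ordering alone.

## 3. A SIMULTANEOUS CONFIDENCE BAND

The interval in Theorem 2 is tailored to $F$. This can be avoided by intersecting the shape constraint with a goodness-of-fit region, as in Hengartner & Stark (1995) and Dümbgen (2003). Let $\epsilon_n=2[\{4\log(2n+1)+\log(8/\alpha)\}/n]^{1/2}$ and
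$$
\mathcal G_n=\{G\in\mathcal C:|P_G(R)^{1/2}-P_n(R)^{1/2}|\le\epsilon_n\text{ for all rectangles }R\},
$$
where a rectangle is a product of two possibly unbounded intervals. The ranges of $G_x(y)$ and $Q_G(x,u)$ over $\mathcal G_n$ are simultaneous bands for all conditional distribution functions and all quantile curves.

THEOREM 3. *For every $n$ and every $F\in\mathcal C$, $\mathrm{pr}_F(F\in\mathcal G_n)\ge1-\alpha$. Under Assumptions* 1 *and* 2, *for large $n$ and with probability at least $1-1/n$, every $G\in\mathcal G_n$ satisfies*
$$
|q_G-q|\le\begin{cases}C(\log n/n)^{1/(2+\gamma)},&0<\gamma<1,\\ Cn^{-1/2}(\log n)^{3/2},&\gamma=0.\end{cases}
$$
*Under Assumption* 1 *alone, the same holds with the bound $C(\log n/n)^{1/3}$.*

Example 1 is built around one point. In the next example the gain occurs at every interior predictor value and at most quantile levels.

*Example* 2. For all $j\ge1$ and all integers $k$, delete from $[0,1]$ the open interval with centre $k2^{-j}$ and radius $2^{-j-2}/\{j(j+1)\}$. The remaining set $S$ has measure at least $1/2$. Fix $\pi\in(0,1)$. With probability $\pi$ let $y\sim\mathrm{Un}(0,2)$, and otherwise let $y=x+e$, with $e$ uniform on $S$. This is a mixture of linear trajectories with slopes zero and one. Its conditional densities lie between $\pi/2$ and $2$ on $[0,2]$.

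THEOREM 4. *Let $F$ be as in Example* 2 *and let $\zeta\in(0,1/2)$. For large $n$, with probability at least $1-1/n$, every $G\in\mathcal G_n$ satisfies*
$$
\sup_y|G_x(y)-F_x(y)|+|Q_G(x,u)-Q_F(x,u)|\le Cn^{-1/2}(\log n)^{5/2}
$$
*for all $x,u\in[\zeta,1-\zeta]$, where $C$ depends only on $\pi,\zeta$ and $\alpha$. However, for each $x_0\in(0,1)$, Assumption* 1 *holds with $\gamma=0$ for a set of levels $\tau$ of measure at least $1-\pi$, and at these levels $L_n(F,\mathcal C_\tau)\asymp n^{-1/3}$.*

At those levels, the width of the simultaneous band is within a factor of order $(\log n)^2$ of the pointwise lower bound in Theorem 1. The band also gives intervals of the same order for the distances $\sup_y|F_x(y)-F_{x'}(y)|$, with $x,x'\in[\zeta,1-\zeta]$, that underlie the tests of Wang & Dunson (2011).

## 4. SMOOTH FAMILIES

*Assumption* 3. The family $F$ belongs to $\mathcal C$ and $F_{x_0}$ is continuous. The map $(x,y)\mapsto F_x(y)$ is continuously differentiable on an open set containing $\{x_0\}\times\{y:0<F_{x_0}(y)<1\}$, with $\partial_yF_x(y)>0$ there. The function
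$$
g(u)=-\partial_xF_x(y)\big|_{x=x_0,\;y=Q_F(x_0,u)}\qquad(0<u<1)
$$
is positive and bounded.

This covers finite normal mixtures with constant weights and variances and nondecreasing component means, provided that the means are continuously differentiable near $x_0$ and at least one has positive slope at $x_0$.

Let $\mathcal D$ consist of the nonnegative Lipschitz functions $\Delta(t,u)$ with compact support in $[0,\infty)\times(0,1)$ such that $\Delta(0,\tau)=1$ and $\Delta(t,u)+tg(u)$ is nondecreasing in $t$ for every $u$. Define
$$
\mathcal E(\Delta)=\iint(\partial_u\Delta)^2\,du\,dt,\qquad\kappa=\inf_{\Delta\in\mathcal D}\mathcal E(\Delta),\qquad\kappa_0=\frac1{3g(\tau)\tau(1-\tau)}.
$$
Let $\Phi$ be the standard normal distribution function. Put $z_\alpha=\Phi^{-1}(1-\alpha)$, $c_\alpha=2\int_0^\infty\Phi(z_\alpha-s^{3/2})\,ds$ and $f_0=f_{x_0}(q)$.

THEOREM 5. *Under Assumption* 3,
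$$
n^{1/3}L_n(F,\mathcal C)\to\frac{c_\alpha}{f_0\kappa^{1/3}},\qquad n^{1/3}L_n(F,\mathcal C_\tau)\to\frac{c_\alpha}{f_0\kappa_0^{1/3}}.
$$
*Moreover $\kappa_0\le\kappa<\infty$, and $\kappa=\kappa_0$ if and only if*
$$
g(u)\ge g(\tau)\min\left(\frac u\tau,\frac{1-u}{1-\tau}\right)\qquad(0<u<1). \tag{3}
$$

The proof uses the relation between expected length and testing due to Pratt (1961). It also adapts the use of least favourable points of convex classes, developed for Gaussian models by Donoho (1994) and Armstrong & Kolesár (2018).

COROLLARY 1. *Let $F_x(y)=\Psi\{y-m(x)\}$, with $m$ nondecreasing and continuously differentiable and $m'(x_0)>0$. Suppose that $\Psi$ has a bounded density that is continuous and positive on $\{0<\Psi<1\}$. Then $L_n(F,\mathcal C)/L_n(F,\mathcal C_\tau)\to1$ for every $\tau$ if and only if $\log\Psi$ and $\log(1-\Psi)$ are concave.*

Such distributions are called bi-log-concave (Dümbgen et al., 2017). They include the normal, logistic and Laplace distributions, for which joint inference therefore gains nothing to first order. The alternative simulation model of Wang & Dunson (2011, § 4) behaves differently. At $x_0=0.7$, the response levels $0.48$ and $0$ correspond to $\tau\approx0.70$ and $u\approx0.23$. Then $g(u)/g(\tau)=e^{-1.28}\approx0.28$ while $u/\tau\approx0.33$, so (3) fails and the gain is strict.

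*Remark* 1. All the results assume the known uniform design. The sets attaining the constants in Theorem 5 are tailored to $F$. We do not claim that the posterior of Wang & Dunson (2011) attains any of these benchmarks.

## APPENDIX

For $\theta<q$, define a hypothesis $\mathcal H(\theta)$ as follows. When working over $\mathcal C$, it is $\{G\in\mathcal C:G_{x_0}(\theta)\ge\tau\}$. When working over $\mathcal C_\tau$, it is $\{G:G_x(\theta)\ge\tau\text{ for all }x\le x_0\}$. In both cases it contains every member of the class with $q_G\le\theta$.

The reflection $(x,y)\mapsto(1-x,-y)$, with $(x_0,\tau)$ replaced by $(1-x_0,1-\tau)$, preserves stochastic ordering, the assumptions and the constants $\kappa,\kappa_0$. It takes members of either class with $q_G\ge\theta>q$ into the reflected hypothesis. We therefore give each construction only for $\theta<q$. Write $\chi^2(G)=P_F(dP_G/dP_F-1)^2$.

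LEMMA A1. *Let $v(d)=d^{-\gamma}$ if $0<\gamma\le1$ and $v(d)=\log(1/d)$ if $\gamma=0$. Suppose that for every sufficiently small $d>0$ there is a function $T$ with*
$$
|T|\le C/d,\qquad P_FT^2\le Cv(d),\qquad (P_G-P_F)T\ge cd\quad\text{for all }G\in\mathcal H(q-d),
$$
*and that the same holds after reflection. Then some honest interval has $E_F\min(|I|,1)=O\{r_n(\gamma)\}$.*

*Proof of Lemma* A1. Put $V=Cv(d)$. Reject $\mathcal H(q-d)$ when both $P_nT\le P_FT+cd/2$ and $P_nT^2\le2V$.

Let $G\in\mathcal H(q-d)$. If $P_GT^2\le4V$, Chebyshev's inequality bounds the probability of the first event by $16V/(nc^2d^2)$. Otherwise, since $\mathrm{var}_G(T^2)\le(C/d)^2P_GT^2$, it bounds the probability of the second by $C^2/(nd^2V)$. Under $F$, the probability of not rejecting is at most the sum of these two bounds. Both error probabilities are thus $O\{v(d)/(nd^2)\}$ for $d\le d_*$, where $d_*$ is a small constant.

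Take $d_k=2^kMr_n(\gamma)$ for $k=0,\ldots,k_*$, where $M\ge1$ and $k_*$ is the largest index with $d_k\le d_*$. The errors of the $k$th test are at most $e_k=C'M^{-2}4^{-k}$, with $C'$ independent of $M$. Choose $M$ so that $\sum_ke_k\le\alpha/2$.

Let the lower endpoint $\hat q$ be the largest rejected value $q-d_k$, or $-\infty$ if none is rejected. Then $\mathrm{pr}_G(q_G\le\hat q)\le\alpha/2$ throughout the class, and
$$
E_F\min(q-\hat q,1)\le d_0+\sum_{k<k_*}d_{k+1}e_k+e_{k_*}=O\{r_n(\gamma)\}.
$$
Reflection gives the upper endpoint. $\square$

*Proof of Theorem* 1. Suppose that $d\le1$ and that every $\theta\in(q-d,q)$ equals $q_G$ for some $G\in\mathcal M$ with $\chi^2(G)\le1/(5n)$. The total variation distance between the laws of the sample under $F$ and $G$ is at most $(e^{1/5}-1)^{1/2}/2<1/4$. Every honest $I$ therefore has $\mathrm{pr}_F(\theta\in I)\ge1/4$, and integration over $\theta$ gives
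$$
L_n(F,\mathcal M)\ge d/4. \tag{A1}
$$

*Separate inference.* Let $\theta=q-d$ with $d$ small. For each $x\le x_0$ with $F_x(\theta)<\tau$, rescale $F_x$ on $(-\infty,\theta]$ and on $(\theta,\infty)$ so that these sets have masses $\tau$ and $1-\tau$. Leave the other $F_x$ unchanged. By (i), (ii) and the ordering, the modified values of $x$ lie within $Bd/a$ of $x_0$. The new $\tau$-quantile curve is $\min\{Q_F(x,\tau),\theta\}$ for $x\le x_0$ and $Q_F(x,\tau)$ for $x>x_0$. The resulting family $G$ thus belongs to $\mathcal C_\tau$, has $q_G=\theta$, and satisfies
$$
\chi^2(G)=\int_{\{x\le x_0:\,F_x(\theta)<\tau\}}\frac{\{\tau-F_x(\theta)\}^2}{F_x(\theta)\{1-F_x(\theta)\}}\,dx\le Cd^3. \tag{A2}
$$
By (A1), $L_n(F,\mathcal C_\tau)\ge cn^{-1/3}$.

For the upper bound, use (1) with $x=x_0$, $J=0$, $\ell_0=q-d$ and $h_0=bd/(2B)$. Then
$$
\bar F_0(q-d)\le\tau+Bh_0-bd=\tau-bd/2, \tag{A3}
$$
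whereas $P_GT\ge\tau$ on $\mathcal H(q-d)$. Since $|T|\le1/h_0$ and $P_FT^2\le1/h_0$, Lemma A1 applies with exponent one.

*Joint inference.* Let $0<\delta\le\min(a\rho,1)$, $K=Ba^{-\gamma}+1/\rho$ and
$$
U(x,y)=|F_x(y)-F_{x_0}(y)|+K\delta^\gamma|y-q|.
$$
We claim that on the set $\{U<\delta\}$,
$$
|x-x_0|<\delta/a,\qquad|y-q|<\rho\delta^{1-\gamma},\qquad U(x,y)\ge a|x-x_0|+\delta^\gamma|y-q|/\rho. \tag{A4}
$$
The second inequality follows from $K\ge1/\rho$. For such $y$ and for $|x-x_0|\le\delta/a$, conditions (ii) and (iii) give
$$
|F_x(y)-F_{x_0}(y)|\ge a|x-x_0|-B(\delta/a)^\gamma|y-q|,
$$
which yields the third. In particular, $U\ge\delta$ when $|x-x_0|=\delta/a$. By the ordering, $U$ does not decrease as $x$ moves away from $x_0$, and this proves the first. It also follows that $|\partial_yU|\le2K\delta^\gamma$ almost everywhere on $\{U<\delta\}$.

Let $\psi$ be a nonnegative, piecewise smooth function that vanishes on $[\delta,\infty)$ and has Lipschitz constant at most $\lambda_0=\min\{1,b/(4K)\}$. Define
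$$
G_x(y)=F_x(y)+\psi\{U(x,y)\}.
$$
By (A4), the perturbation is confined to the neighbourhood in Assumption 1, where it changes the density by at most $b/2$. Hence each $G_x$ is a distribution function. For fixed $y$, $G_x(y)$ is a nondecreasing function of $F_x(y)$ because $\lambda_0\le1$. Hence $G\in\mathcal C$. Furthermore,
$$
\chi^2(G)\le\frac{4K^2\delta^{2\gamma}}b\iint_{\{U<\delta\}}\psi'(U)^2\,dx\,dy. \tag{A5}
$$

We have $G_{x_0}(q)=\tau+\psi(0)$, and the density of $G_{x_0}$ near $q$ is at most $2B$. If $\psi(0)$ is small and $0<q-\theta<\psi(0)/(2B)$, then $F_{x_0}(\theta)\le\tau\le G_{x_0}(\theta)$. Multiplying $\psi$ by a suitable number in $[0,1]$ then makes $q_G=\theta$ without increasing $\chi^2(G)$. By (A1), it remains to choose $\psi$ with $\psi(0)\asymp r_n(\gamma)$ and with the right-hand side of (A5) at most $1/(5n)$.

If $\gamma>0$, take $\psi(s)=\lambda_0(\delta-s)_+$. By (A4), the set $\{U<\delta\}$ has area $O(\delta^{2-\gamma})$, so (A5) is $O(\delta^{2+\gamma})$. Take $\delta$ to be a small multiple of $n^{-1/(2+\gamma)}$.

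If $\gamma=0$, fix $\delta=\min(a\rho,1)$ and use the logarithmic cut-off familiar from planar potential theory,
$$
\psi(s)=\eta\left[\log\frac{\delta}{\max(s,n^{-1/4})}\right]_+,
$$
with $\eta$ a small multiple of $(n\log n)^{-1/2}$. Its Lipschitz constant $\eta n^{1/4}$ tends to zero. By (A4), the integral in (A5) is at most
$$
\eta^2\int_{-\rho}^\rho\int_{-\rho}^\rho\max(n^{-1/4},a|s|+|t|/\rho)^{-2}\,ds\,dt\le C\eta^2\log n.
$$
Finally, $\psi(0)\asymp\eta\log n\asymp r_n(0)$. $\square$

*Proof of Theorem* 2. The lower bound is given by Theorem 1. For the upper bound, decrease $h_*$ so that $h_*\le\rho$ and $Ah_*^{1-\gamma}\le\rho$. For small $d$, use (1) with
$$
x=x_0,\qquad h_0=bd/(2B),\qquad \ell_0=q-d,\qquad \ell_j=y(h_j)\quad(1\le j\le J),
$$
where $J$ is the largest index with $h_J\le h_*$. By (2) and (A3), $(P_G-P_F)T\ge bd/2$ on $\mathcal H(q-d)$. Also $|T|\le2/h_0$.

For $j<J$, the rectangle $R_j$ has width $h_j$ and height $O(h_j^{1-\gamma})$, and it lies where the density is bounded. For $j=J$, we have $h_J>h_*/2$. Thus $P_F(R_j)\le Ch_j^{2-\gamma}$ for every $j$, and
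$$
P_FT^2\le2\sum_{j\le k}\frac{P_F(R_j)}{h_jh_k}\le4\sum_j\frac{P_F(R_j)}{h_j^2}\le C\sum_{j=0}^Jh_j^{-\gamma}\le C'v(d).
$$
Lemma A1 now gives the required interval.

In Example 1, $H(z,y)$ is nondecreasing in $z$, continuous in $y$ and bounded in absolute value by $|z|$. For $y\ne0$,
$$
|\partial_yH(z,y)|=p|y|^{p-1}|W(z/|y|^p)|,\qquad W(t)=\int_0^t\omega(s)\,ds-t\omega(t).
$$
The function $W$ vanishes on $[-1,1]$ and satisfies $|W|\le3/2$. Since $p-1=p\gamma$, it follows that $|\partial_yH|\le2p|z|^\gamma$. The factor $(\tau+y)(1-\tau-y)$ lies in $[0,1/4]$ and has derivative in $[-1,1]$. Hence $f_{x_0}=1$ and $|f_x(y)-1|\le|x-x_0|^\gamma/2$. This shows that $F\in\mathcal C$ and that (i) and (iii) hold. Condition (ii) holds because $F_x(0)=\tau-\tau(1-\tau)(x-x_0)/(4p)$. Assumption 2 holds with $y(h)=h^{1-\gamma}$. $\square$

*Proof of Theorem* 3. We use the Vapnik–Chervonenkis inequalities for relative deviations (Boucheron et al., 2005, Theorem 5.1). If a class of sets $R$ picks out at most $N$ subsets of any $2n$ points, then each of
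$$
\sup_R\frac{P(R)-P_n(R)}{P(R)^{1/2}},\qquad\sup_R\frac{P_n(R)-P(R)}{P_n(R)^{1/2}}
$$
exceeds $t$ with probability at most $4N\exp(-nt^2/4)$. For rectangles we may take $N=(2n+1)^4$. Since $s^{1/2}-r^{1/2}\le(s-r)/s^{1/2}$ for $s>r\ge0$, the choice $t=\epsilon_n$ proves the coverage statement.

The choice $t=2\epsilon_n$ shows that, with probability at least $1-1/n$, we have $|P_G(R)^{1/2}-P_F(R)^{1/2}|\le3\epsilon_n$ for all $G\in\mathcal G_n$ and all $R$. On this event, every function of the form (1) satisfies
$$
|(P_G-P_F)T|\le6\epsilon_n\sum_{j=0}^J\frac{P_F(R_j)^{1/2}}{h_j}+\frac{18\epsilon_n^2}{h_0}\qquad(G\in\mathcal G_n). \tag{A6}
$$
If some $G\in\mathcal G_n$ has $q_G\le q-d$, then the function $T$ from the preceding proof gives
$$
bd/2\le C\epsilon_n\sum_{j=0}^Jh_j^{-\gamma/2}+C\epsilon_n^2/d.
$$
For $\gamma>0$ this is impossible when $d$ is a large multiple of $\epsilon_n^{2/(2+\gamma)}$. For $\gamma=0$ it is impossible when $d$ is a large multiple of $\epsilon_n\log n$. Under Assumption 1 alone, take $J=0$ and use $P_F(R_0)\le h_0$, which gives the same inequality with $\gamma=1$. Reflection completes the proof. $\square$

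*Proof of Theorem* 4. Let $\Lambda$ be the distribution function of $e$. The part of $F_x(y)$ that depends on $x$ is $(1-\pi)\Lambda(y-x)$, which is Lipschitz with constant at most two.

Given $h\le1/16$, let $j$ be the largest integer with $2^{-j-2}/\{j(j+1)\}\ge h$. Then $j\le\log_2(1/h)$ and $2^{-j}<8(j+1)(j+2)h$. For any $x$ and $y$, there is therefore a level $y'=x+k2^{-j}$ with $|y'-y|\le Ch\log^2(1/h)$. By the construction of $S$, $F_s(y')$ is constant over $|s-x|\le h$.

For $x\in[\zeta,1-\zeta]$ and any $y$, apply (1) with $\ell_0=y$ and $h_0=\epsilon_n$. Let $J$ be the largest index with $h_J\le\min(\zeta,1/16)$, and for $j\ge1$ let $\ell_j$ be the level just constructed for $h=h_j$. Then $J=O(\log n)$ and $P_F(R_j)\le Ch_j^2\log^2n$ for all $j$. By (2) and (A6),
$$
G_x(y)-F_x(y)\le2\epsilon_n+C\epsilon_n\log^2n+18\epsilon_n\qquad(G\in\mathcal G_n).
$$
Replacing $I_j$ by $[x,x+h_j]$ reverses (2) and gives the same bound for $F_x(y)-G_x(y)$. The bound for quantiles follows because $f_x\ge\pi/2$ on $[0,2]$.

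By Lebesgue's density theorem, $\Lambda'=1/|S|$ at almost every point of $S$. Assumption 1 holds with $\gamma=0$ whenever $q-x_0$ is such a point. These values of $q$ have probability at least $1-\pi$ under $F_{x_0}$, so the corresponding levels $\tau$ have measure at least $1-\pi$. Theorem 1 applies at each of them. $\square$

For the rest of the Appendix, Assumption 3 holds. The function $g$ is continuous and positive, so $\mathcal D$ contains the product of $(1-ct)_+$ and a narrow tent function at $\tau$ when $c$ is small. Thus $\kappa<\infty$.

We also need a scaling relation. Suppose that $\Delta$ is nonnegative and Lipschitz, has compact support in $[0,\infty)\times(0,1)$, and satisfies $\Delta(0,\tau)=r>0$ and $\partial_t\Delta\ge-sg$ for some $s>0$. Then $\Delta(rt/s,u)/r$ belongs to $\mathcal D$, so
$$
\kappa\le s\,\mathcal E(\Delta)/r^3. \tag{A7}
$$

For a large integer $N$, choose a grid $0=u_0<\cdots<u_{m+1}=1$ of mesh at most $1/N$, with $u_l=\tau$. Consider arrays $\xi=(\xi_{ik})$, with $1\le i\le N^2$, $0\le k\le m+1$ and $\xi_{i0}=\xi_{i,m+1}=0$. Equip them with the inner product
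$$
\langle\xi,\xi'\rangle=\frac1N\sum_{i=1}^{N^2}\sum_{k=0}^m\frac{(\xi_{i,k+1}-\xi_{ik})(\xi'_{i,k+1}-\xi'_{ik})}{u_{k+1}-u_k}.
$$
Let $\xi^*$ minimize $\langle\xi,\xi\rangle$ subject to
$$
\xi_{1l}\ge1-\frac{g(\tau)}{2N},\qquad\xi_{i+1,k}-\xi_{ik}\ge-\frac{g(u_k)}N\quad(1\le i<N^2;\ 1\le k\le m), \tag{A8}
$$
and denote the minimum by $\kappa_N$.

LEMMA A2. *We have $\liminf_{N\to\infty}\kappa_N\ge\kappa$.*

*Proof of Lemma* A2. It suffices to consider those $N$ with $\kappa_N\le\kappa$. Taking positive parts preserves (A8) and does not increase the norm, so $\xi^*\ge0$. Let $\Delta_N$ be the bilinear interpolant of the values $\xi^*_{ik}$ at the points $((i-1)/N,u_k)$, defined for $0\le t\le N-1/N$.

Put $e(t)=\int(\partial_u\Delta_N)^2\,du$. By convexity, $\int e(t)\,dt\le\kappa_N\le\kappa$. Also $\partial_t\Delta_N\ge-g_N$, where $g_N$ interpolates $g$ linearly at the interior grid points and vanishes at $0$ and $1$. We have $g_N\le\bar g=\sup g$, and $g_N\to g$ uniformly on compact subsets of $(0,1)$.

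Fix $\eta\in(0,1/2)$ and let $N$ be large. The Cauchy–Schwarz inequality gives $\Delta_N(t,u)^2\le u(1-u)e(t)$. Hence there is a $t_*\le\kappa/\eta^2$ with $\Delta_N(t_*,\cdot)\le\eta$. If $\Delta_N(t,u)>\eta$ for some $t\le t_*$, then the bound on the rate of decrease gives
$$
\frac{\eta^3}{3\bar g}\le\int\Delta_N(s,u)^2\,ds\le u(1-u)\kappa.
$$
This confines $u$ to a compact subset of $(0,1)$ that does not depend on $N$. On that subset, $g_N\le(1+\eta)g$ for large $N$.

Apply (A7) to the function equal to $(\Delta_N-\eta)_+$ for $t\le t_*$ and to zero afterwards. Its value at $(0,\tau)$ is at least $1-2\eta$, so $\kappa\le(1+\eta)\kappa_N/(1-2\eta)^3$. Let $N\to\infty$ and then $\eta\to0$. $\square$

*Proof of Theorem* 5. *Lower bounds.* Fix $\Delta\in\mathcal D$ and $\eta,w>0$, and put $\theta=q-wn^{-1/3}$. Define $\delta$ by $\delta\Delta\{0,F_{x_0}(\theta)\}=\tau-F_{x_0}(\theta)$, so that $\delta\sim f_0wn^{-1/3}$. Let $G_x=F_x$ for $x>x_0$, and let
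$$
G_x(y)=F_x(y)+\delta\Delta\left\{\frac{x_0-x}{(1+\eta)\delta},F_{x_0}(y)\right\}\qquad(x\le x_0).
$$
The perturbation is confined to $x_0-x=O(\delta)$ and to a fixed compact subset of $\{0<F_{x_0}<1\}$. Uniformly there, $f_x/f_{x_0}\to1$ and $-\partial_xF_x(y)/g\{F_{x_0}(y)\}\to1$. For large $n$, it follows that $G\in\mathcal C$ and $q_G=\theta$. Moreover, $dP_G/dP_F=1+O(\delta)$ uniformly, and
$$
n\chi^2(G)\to\sigma^2=(1+\eta)(f_0w)^3\mathcal E(\Delta).
$$

A Taylor expansion and the central limit theorem show that the sample loglikelihood ratio converges in law to $N(-\sigma^2/2,\sigma^2)$ under $F$ and to $N(\sigma^2/2,\sigma^2)$ under $G$. By the Neyman–Pearson lemma, any sequence of honest sets satisfies
$$
\liminf_{n\to\infty}\mathrm{pr}_F(\theta\in I)\ge\Phi(z_\alpha-\sigma).
$$
Since $\min(|I|,1)\ge|I\cap[q-1/2,q+1/2]|$, Fatou's lemma and reflection give
$$
\liminf_{n\to\infty} n^{1/3}L_n(F,\mathcal C)\ge\frac{c_\alpha}{f_0\{(1+\eta)\mathcal E(\Delta)\}^{1/3}}.
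$$
Now optimize over $\eta$ and $\Delta$. For $\mathcal C_\tau$, repeat the argument with the alternatives in (A2). Their likelihood ratios are $1+O(n^{-1/3})$, and $n\chi^2(G)\to(f_0w)^3\kappa_0$.

*Upper bounds.* Fix a large $N$. For $\theta<q$ close to $q$, now put $\delta=\tau-F_{x_0}(\theta)$. Define
$$
I_i=(x_0-i\delta/N,\ x_0-(i-1)\delta/N]\qquad(i=1,\ldots,N^2).
$$
Take levels $\ell_0=-\infty$, $\ell_{m+1}=\infty$, $\ell_l=\theta$, and $\ell_k=Q_F(x_0,u_k)$ for the other $k$. Let $T$ equal $(\xi^*_{i,k+1}-\xi^*_{ik})/(u_{k+1}-u_k)$ on $I_i\times(\ell_k,\ell_{k+1}]$ and zero elsewhere. Thus $T$ is bounded uniformly in $\theta$.

Let $\xi_{ik}(G)$ be the average of $\{G_x(\ell_k)-F_x(\ell_k)\}/\delta$ over $x\in I_i$. As $\theta\to q$,
$$
(P_G-P_F)T=\delta^2\langle\xi^*,\xi(G)\rangle,\qquad P_FT^2=\delta\{\kappa_N+o(1)\},\qquad P_FT=O(\delta).
$$
The average of $F_x(\ell_k)$ over $I_i$ is $F_{x_0}(\ell_k)+\delta\{(i-1/2)g(u_k)/N+o(1)\}$. Hence, for $G\in\mathcal H(\theta)$, the array $\xi(G)$ satisfies (A8) up to an error that is $o(1)$ uniformly in $G$. By the Kuhn–Tucker conditions, $\langle\xi^*,\cdot\rangle$ is a nonnegative combination of the left-hand sides of (A8), and the same combination of the right-hand sides equals $\kappa_N$. Therefore
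$$
\inf_{G\in\mathcal H(\theta)}(P_G-P_F)T\ge\delta^2\{\kappa_N-o(1)\}.
$$

Given $\eta\in(0,1)$, choose a small $d_*$ such that, for $0<q-\theta\le d_*$, this infimum is at least $(1-\eta)\delta^2\kappa_N$ and $P_FT^2\le(1+\eta)\delta\kappa_N$. Put $V=(1+3\eta)\delta\kappa_N$. For $\eta n^{-1/3}\le q-\theta\le d_*$, reject $\mathcal H(\theta)$ when both
$$
P_nT^2\le(1+2\eta)\delta\kappa_N,\qquad P_nT\le P_FT+(1-\eta)\delta^2\kappa_N-(z_\alpha+\eta)(V/n)^{1/2}.
$$

To check the level, let $G\in\mathcal H(\theta)$. If $P_GT^2>V$, Chebyshev's inequality shows that the first event has probability $O\{(n\delta)^{-1}\}$. Otherwise $\mathrm{var}_G(T)\le V$, and the second event implies $P_nT-P_GT\le-(z_\alpha+\eta)(V/n)^{1/2}$. If $\mathrm{var}_G(T)\le\alpha z_\alpha^2V$, this has probability at most $\alpha$ by Chebyshev's inequality. In the remaining case, the Berry–Esseen theorem bounds its probability by $\Phi(-z_\alpha-\eta)+O\{(n\delta)^{-1/2}\}$. These bounds are uniform in $\theta$ and $G$, so all the tests have level $\alpha$ for large $n$.

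Let $I$ contain every $\theta$ within $\eta n^{-1/3}$ of $q$ and every tested $\theta$ that is not rejected. Include all $\theta<q-d_*$ if and only if $q-d_*$ is not rejected, and proceed by reflection above $q$. This set is honest.

Under $F$, Chebyshev's inequality bounds the probability of accepting $\theta=q-wn^{-1/3}$ by $Cw^{-3}$ throughout the tested range. In particular, $I$ is unbounded with probability $O(1/n)$. The central limit theorem for fixed $w$, together with dominated convergence, gives
$$
\limsup_{n\to\infty} n^{1/3}L_n(F,\mathcal C)\le2\eta+2\int_0^\infty\Phi\{(z_\alpha+\eta)(1+3\eta)^{1/2}-(1-\eta)\kappa_N^{1/2}(f_0w)^{3/2}\}\,dw.
$$
As $\eta\to0$, the right-hand side tends to $c_\alpha/(f_0\kappa_N^{1/3})$. Lemma A2 completes the argument for $\mathcal C$.

For $\mathcal C_\tau$, use the grid $\{0,\tau,1\}$ and replace (A8) by
$$
\xi_{i1}\ge1-(i-1/2)g(\tau)/N\qquad(i=1,\ldots,N^2).
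$$
These constraints hold up to $o(1)$ uniformly over the corresponding hypothesis $\mathcal H(\theta)$. The minimum squared norm is
$$
\frac1{N\tau(1-\tau)}\sum_{i=1}^{N^2}\{1-(i-1/2)g(\tau)/N\}_+^2,
$$
which tends to $\kappa_0$. The rest of the proof is unchanged.

*Equality of the constants.* Let $\lambda(u)=\min\{u/\tau,(1-u)/(1-\tau)\}$ and $\Delta_0(t)=\{1-tg(\tau)\}_+$. For a Lipschitz function $\varphi$ vanishing at $0$ and $1$, the derivatives of $\lambda$ and $\varphi-\varphi(\tau)\lambda$ are orthogonal. Hence, for every $u$,
$$
\int_0^1\varphi'(s)^2\,ds\ge\frac{\varphi(\tau)^2}{\tau(1-\tau)}+\{\varphi(u)-\varphi(\tau)\lambda(u)\}^2.
$$
Each $\Delta\in\mathcal D$ satisfies $\Delta(t,\tau)\ge\Delta_0(t)\ge0$, so
$$
\mathcal E(\Delta)\ge\kappa_0+\int\{\Delta(t,\tau)-\Delta_0(t)\}^2\,dt+\int\{\Delta(t,u)-\Delta(t,\tau)\lambda(u)\}^2\,dt.
$$
Thus $\kappa\ge\kappa_0$. If equality holds, then for each $u$ the functions $\Delta(\cdot,u)$ converge in $L^2$ to $\lambda(u)\Delta_0$ along a minimizing sequence. A subsequence converges almost everywhere, so $\lambda(u)\Delta_0(t)+tg(u)$ is nondecreasing in $t$. This is (3).

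Conversely, suppose that (3) holds. Applying (A7) to $\{\lambda(u)\Delta_0(t)-\eta\}_+$ gives $\kappa\le\kappa_0/(1-\eta)^3$ for every $\eta\in(0,1)$. $\square$

*Proof of Corollary* 1. Assumption 3 holds with $g(u)=m'(x_0)\Psi'\{\Psi^{-1}(u)\}$. Condition (3) holds for every $\tau$ exactly when $g(u)/u$ is nonincreasing and $g(u)/(1-u)$ is nondecreasing. Equivalently, $\Psi'/\Psi$ is nonincreasing and $\Psi'/(1-\Psi)$ is nondecreasing. $\square$
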